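# Correlation Patterns That Cancel the Bias of Plug-in Covariance Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlated sample covariance matrix $XBX^H/m$ is defined even when the pattern $B$ is not Hermitian. This paper asks whether such a pattern can be preferable to the identity. For independent samples, we show that a diagonal pattern built from the zeros of the truncated exponential series makes the plug-in estimator of every polynomial of degree at most $m$ unbiased, whatever the distribution. No other spectrum does this. We then apply such weights to consecutive blocks of a stationary linear process with unknown matrix coefficients and sub-Gaussian innovations. For every functional that is bounded and analytic near the covariance matrix, the resulting estimator has error $O(m^{-1/2})$ and is asymptotically normal once the sample size $m$ exceeds a constant multiple of the dimension $n$. This order of sample size is optimal. The estimator needs no sparsity and no knowledge of the distribution or the temporal correlation.

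## I. Introduction

A covariance matrix is usually estimated in order to compute something else from it. Capon's method and linear regression use its inverse, and MUSIC uses one of its spectral projectors. The accuracy that matters is then that of a nonlinear functional.

Let $X=[x_1,\ldots,x_m]$ have i.i.d. centered columns in $\mathbb C^n$ with covariance matrix $\Sigma$, and let
$$\hat\Sigma=\frac1mXBX^H .$$
Zhang, Cui and Liu [1], extending [2], study this estimator for sub-Gaussian samples and an arbitrary complex pattern $B$. Their bounds say that $O(n)$ samples give a small error in spectral norm when
$$\operatorname{tr}B=m,\qquad \|B\|_F=O(\sqrt m),\qquad \|B\|=O(1). \tag{1}$$
Among patterns of trace $m$, these bounds are smallest at $B=I$.

For a functional $f$, however, one hopes for an error of order $m^{-1/2}$, and the bias of $f(\hat\Sigma)$ gets in the way. For circular Gaussian samples with $\Sigma=I$ and $\operatorname{tr}B=m$, Wick's formula gives
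$$\mathbb E\hat\Sigma^2=\Big(1+\frac{n\operatorname{tr}(B^2)}{m^2}\Big)I .$$
A Hermitian pattern has $\operatorname{tr}(B^2)\ge m$, so it needs about $n^2$ samples to bring this bias down to $m^{-1/2}$. A non-Hermitian pattern can have $\operatorname{tr}(B^2)=0$. Is there a single pattern that satisfies (1) and cancels the bias of all analytic functionals at once?

We answer this question in three steps.

- **An unbiased pattern.** We find a pattern with $\|B\|\le4$ that removes the bias of all polynomials of degree at most $m$, and we prove that its eigenvalues are unique (Theorem 2).
- **Unknown correlation.** A blockwise version of the pattern works for samples that are themselves correlated in an unknown way. It gives the rate $m^{-1/2}$ with $O(n)$ samples (Theorem 3).
- **Confidence intervals.** The error is asymptotically normal even when $n/m$ does not tend to zero (Theorem 4).

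The main tool is a bound on the influence of one sample (Theorem 1). Removing a sample can move $\hat\Sigma$ by about $n/m$ in norm, but it moves a bounded analytic functional by only about $1/m$.

Section II collects definitions, facts and earlier results. Section III states the concentration inequalities, Section IV applies them to estimation, and Section V concludes. The longer proofs are in the appendices.

We write $\|\cdot\|$ for the spectral norm, $(\cdot)^H$ for the conjugate transpose, and $\|W\|_{L^q}=(\mathbb E\|W\|^q)^{1/q}$. The letters $c,C,C'$ denote positive absolute constants that may change from line to line. Real data are included as a special case of complex data.

## II. Preliminaries

### A. Some definitions

**Definition 1 (Correlated sub-Gaussian samples).** Let $(x_s)_{s\in\mathbb Z}$ be i.i.d. centered vectors in $\mathbb C^n$, scaled so that $\mathbb E\exp(|\phi^Hx_s|^2)\le2$ for all unit vectors $\phi$. The vectors
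$$y_t=\sum_{h\in\mathbb Z}\Lambda_hx_{t-h},\qquad t=1,\ldots,m,$$
with fixed $\Lambda_h\in\mathbb C^{n\times n}$, are *correlated sub-Gaussian samples with constant $K\ge1$* if $\Sigma=\mathbb Ey_ty_t^H$ is positive definite and
$$\sum_h(1+|h|)\,\|\Sigma^{-1/2}\Lambda_h\|\le K. \tag{2}$$

The coordinates of $x_s$ may be dependent. Independent samples correspond to $\Lambda_h=0$ for $h\ne0$. When all $\Lambda_h$ are multiples of one matrix, we obtain a stationary version of the linearly correlated model of [1], [2].

**Definition 2 (Analytic functionals).** Let $0<\rho\le1$. A measurable function $f:\mathbb C^{n\times n}\to\mathbb C$ is *$(\rho,M)$-analytic at $\Sigma$* if it is holomorphic and bounded by $M$ on
$$\{S:\ \|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|<\rho\}.$$

The next definition describes the random matrices that arise in the proofs.

**Definition 3 (Edge sums).** Consider a countable multigraph on $\mathbb Z$, with loops allowed. Each edge $a$ has endpoints $(u_a,v_a)$, a weight $c_a\ge0$, and fixed matrices $U_a,V_a\in\mathbb C^{n'\times n}$ of norm at most one, where $n'\in\{n,2n\}$. Put
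$$Z_a=U_a\big(x_{u_a}x_{v_a}^H-\mathbb Ex_{u_a}x_{v_a}^H\big)V_a^H,\qquad G=\frac1m\sum_ac_aZ_a .$$
We call $G$ an *edge sum* if the edges at each vertex have total weight at most one and $w(G):=\sum_ac_a\le m$.

Lowering the weights of an edge sum gives another edge sum. The variable $\sum_ac_a\|Z_a\|$ has all moments, which justifies the expansions below.

**Definition 4 (Real polynomials).** Regard $\mathbb C^{n'\times n'}$ as a real normed space. A real polynomial of degree at most $d$ has a unique expression $Q(W)=\sum_{p=0}^dT_p(W,\ldots,W)$ with symmetric real $p$-linear forms $T_p$. Let $\|T_p\|$ be the supremum of $|T_p|$ over arguments of norm at most one, and set
$$[Q]_r=\sum_{p=0}^d\|T_p\|r^p .$$

### B. Some useful facts

**Fact 1 (Nets, [13, Sections 4.2 and 4.4]).** For $n'\le2n$ there is a set $\mathcal N$ of at most $9^{4n}$ unit vectors such that $\|W\|\le2\max_{\phi,\psi\in\mathcal N}\operatorname{Re}\phi^HW\psi$ for all $W\in\mathbb C^{n'\times n'}$.

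**Fact 2 (Finner's inequality, [14]).** Let $F_a\ge0$ be finitely many functions of independent variables. Let $c_a\ge0$ be exponents such that, for each variable, the exponents of the functions depending on it sum to at most one. Then $\mathbb E\prod_aF_a^{c_a}\le\prod_a(\mathbb EF_a)^{c_a}$.

**Fact 3 (Martingale inequalities, [15, Theorem 2.1], [16, Theorem 4.1]).** Let $\Delta_g$ be real martingale differences, and let $\mathbb E_{g-1}$ denote conditioning on the past. For $q\ge2$,
$$\Big\|\sum_g\Delta_g\Big\|_{L^q}^2\le(q-1)\sum_g\|\Delta_g\|_{L^q}^2, \tag{3}$$
$$\Big\|\sum_g\Delta_g\Big\|_{L^q}\le C\sqrt q\,\Big\|\Big(\sum_g\mathbb E_{g-1}\Delta_g^2\Big)^{1/2}\Big\|_{L^q}+Cq\,\big\|\max_g|\Delta_g|\big\|_{L^q}. \tag{4}$$

**Fact 4 (Martingale central limit theorem, [17, Corollary 3.1]).** Suppose that a triangular array of martingale differences satisfies $\sum_g\mathbb E\Delta_g^4\to0$, and that $\sum_g\mathbb E_{g-1}\Delta_g^2$ tends in probability to a constant $s^2$. Then $\sum_g\Delta_g$ converges in law to $N(0,s^2)$.

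### C. Related results

For i.i.d. samples and functionals of fixed smoothness $\alpha$, bias reduction gives the rate $m^{-1/2}+(n/m)^{\alpha/2}$. See Koltchinskii [3] for the Gaussian theory and Koltchinskii and Li [4] for sub-Gaussian samples. This rate is parametric only when $n$ is smaller than $m$ by a power.

The closest result is that of Chang and Kuchibhotla [5]. They use sample splitting and U-statistics of growing order to prove asymptotic normality for precision matrix functionals and regression coefficients when $n\log^2m=o(m)$. Their samples are i.i.d. but need only four moments. Under the stronger sub-Gaussian assumption, we remove the logarithms, reach $n$ proportional to $m$, and allow unknown temporal dependence, for all functionals in Definition 2.

Corrections from random matrix theory [6], [7] also apply when $n$ is proportional to $m$, and they do not need the ratio to be small. They rely on Marchenko–Pastur type equations, which come from assumptions such as independent coordinates after whitening and separable space-time correlation. Definition 1 assumes neither. For general linear processes, Chen, Xu and Wu [8] estimate linear functionals of $\Sigma^{-1}$ under sparsity.

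Some of our ingredients have earlier uses. Stefanski and Cook [9] remove the bias due to Gaussian noise by adding imaginary noise. The zeros of the truncated exponential were studied by Szegő [10], and they yield complex step sizes that raise the order of Euler's method [11]. The sign averaging in Lemma 2 is the classical way to extract the diagonal of a multilinear form; compare Aron and Globevnik [12].

## III. Concentration Inequalities of Polynomials of Edge Sums

The following theorem holds for arbitrary edge sums and does not use the special pattern.

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $G$ be an edge sum and $Q$ a real polynomial of degree at most $d$, where $d\ge1$. Suppose that $q\ge2$ and*
$$C_0\sqrt{\frac{n+dq}{m}}\le r\le1. \tag{5}$$
*Then $\|G\|_{L^{dq}}\le r$. If $G'$ is obtained from $G$ by deleting edges of total weight $w'$, then*
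$$\|Q(G)-Q(G')\|_{L^q}\le C\,\frac{q\,w'}{m}\,\frac{[Q]_r}{r}. \tag{6}$$
*Furthermore,*
$$\|Q(G)-\mathbb EQ(G)\|_{L^q}\le C\,\frac{q^{3/2}\sqrt{w(G)}}{m}\,\frac{[Q]_r}{r}. \tag{7}$$

*Proof.* See Appendix A. ∎

**Remark 1.** A Lipschitz estimate would lose a factor $n$ in (6), because $\|Z_a\|$ can be of order $n$. Concentration of measure cannot be used for (7) either, since sub-Gaussian vectors with dependent coordinates need not satisfy a dimension-free concentration inequality.

## IV. Functional Estimation from Correlated Sub-Gaussian Samples

### A. Theoretical guarantees

For $k\ge2$, define complex numbers $b_1,\ldots,b_k$ by
$$\prod_{g=1}^k(1+b_gz)=\sum_{j=0}^k\frac{z^j}{j!}. \tag{8}$$

**Theorem 2 (The unbiased pattern).**

1. *We have $\sum_gb_g=1$ and $|b_g|\le4/k$. If $W_1,\ldots,W_k$ are i.i.d. random matrices with finite $k$-th moments, then*
$$\mathbb EP\Big(\sum_gb_gW_g\Big)=P(\mathbb EW_1) \tag{9}$$
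*for every holomorphic polynomial $P$ of degree at most $k$.*
2. *Take $k=m$. The pattern $B=m\operatorname{diag}(b_1,\ldots,b_m)$ satisfies (1). For i.i.d. centered samples with $2m$ finite moments, it gives $\mathbb EP(XBX^H/m)=P(\Sigma)$ for all such $P$.*
3. *Any $B\in\mathbb C^{m\times m}$ that has this unbiasedness property for standard circular Gaussian samples has eigenvalues $mb_1,\ldots,mb_m$. No pattern has the property up to degree $m+1$.*

*Proof.* Taking logarithms in (8) gives
$$\sum_gb_g=1,\qquad\sum_gb_g^p=0\quad(2\le p\le k). \tag{10}$$
For $|z|\le k/4$,
$$\Big|e^{-z}\sum_{j>k}\frac{z^j}{j!}\Big|\le e^{k/4}4^{-k}e^k<1 .$$
So the polynomial (8) has no zero in this disc, and $|b_g|\le4/k$.

Let $\ell$ be a complex linear form and put $\varphi(z)=\sum_{p\le k}\mathbb E[\ell(W_1)^p]z^p/p!$. By (10), we have the identity of formal power series
$$\sum_g\log\varphi(b_gz)=z\,\ell(\mathbb EW_1)\pmod{z^{k+1}}.$$
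Exponentiating and using independence proves (9) for $P=\ell^p$ with $p\le k$. These powers span the polynomials of degree at most $k$. This proves part 1, and part 2 is the case $W_g=x_gx_g^H$.

For part 3, the $(1,1)$ entry of $XBX^H/m$ has moment generating function $\det(I-zB/m)^{-1}$ near zero. Unbiasedness up to degree $m$ forces $\det(I-zB/m)=e^{-z}$ modulo $z^{m+1}$. The determinant is therefore $\prod_g(1-b_gz)$. It has degree $m$, so it cannot match the next coefficient of $e^{-z}$. ∎

For correlated samples we keep the weights constant over long blocks. Assume that $k$ divides $m$ and $m^{1/3}\le k\le2m^{1/3}$, which can be arranged by discarding fewer than $k$ samples. Divide $\{1,\ldots,m\}$ into consecutive blocks $I_1,\ldots,I_k$ of equal length. With indices of $b$ read modulo $k$, define
$$\hat\Sigma_\sigma=\frac1m\sum_{g=1}^k\sum_{t\in I_g}kb_{g+\sigma}\,y_ty_t^H,\qquad \hat f=\frac1k\sum_{\sigma=0}^{k-1}f(\hat\Sigma_\sigma).$$
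Each $\hat\Sigma_\sigma$ is a correlated sample covariance matrix of the $y_t$, with a diagonal pattern of trace $m$ and norm at most $4$. The pattern does not depend on $f$, $n$ or the data. The average of the $\hat\Sigma_\sigma$ is the usual sample covariance matrix $\widetilde\Sigma=m^{-1}\sum_ty_ty_t^H$.

**Theorem 3 (Parametric rate).** *Let $y_1,\ldots,y_m$ be correlated sub-Gaussian samples with constant $K$. Let $f$ be $(\rho,M)$-analytic at $\Sigma$, and put $\kappa=K^2/\rho$. Suppose that $1\le\delta\le m^{1/12}$ and*
$$m\ge C\kappa^2(n+\delta\log m). \tag{11}$$
*Then, with probability at least $1-e^{-\delta}$,*
$$|f(\hat\Sigma_0)-f(\Sigma)|\le CM\kappa\sqrt{\frac\delta m}. \tag{12}$$
*The same statement holds with $\hat f$ in place of $f(\hat\Sigma_0)$. Furthermore, with probability at least $1-e^{-\delta}$,*
$$\big|\hat f-f(\Sigma)-f'(\Sigma)[\widetilde\Sigma-\Sigma]\big|\le CM\kappa^2\,\frac{\sqrt{\delta(n+\delta)}}{m}. \tag{13}$$

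*Proof.* See Appendix B. ∎

**Remark 2.** For fixed $K,\rho,M$, inequality (13) shows that the classical first-order expansion holds for $\hat f$ whenever $n=o(m)$. The example in Section I shows that for $f(\widetilde\Sigma)$ it can require $n=o(\sqrt m)$.

When $n$ is proportional to $m$, the remainder in (13) need not be negligible. The error is nevertheless asymptotically normal.

**Theorem 4 (Asymptotic normality).** *Consider a sequence of the problems in Theorem 3, with $K,\rho,M$ fixed, $m\to\infty$ and $m\ge C'\kappa^2n$. There are numbers $s_m\ge0$ such that the Lévy distance between the law of*
$$\sqrt m\,\operatorname{Re}\big(\hat f-f(\Sigma)\big)$$
*and $N(0,s_m^2)$ tends to zero. Furthermore,*
$$|s_m-s_m^{\rm lin}|\le CM\kappa^2\sqrt{n/m},$$
*where $s_m^{\rm lin}$ is the standard deviation of $\sqrt m\operatorname{Re}f'(\Sigma)[\widetilde\Sigma-\Sigma]$.*

*Proof.* See Appendix C. ∎

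**Remark 3.** Confidence intervals follow by the grouping method of [18]. Cut the record into a fixed number $J\ge2$ of equal segments, each satisfying the hypotheses of Theorem 4, and compute $\operatorname{Re}\hat f$ on each. Appendix C approximates each estimate, up to $o_P(m^{-1/2})$, by a function of the innovations in its own segment. These approximations are i.i.d. If $\liminf s_m>0$, Student's interval with $J-1$ degrees of freedom therefore has asymptotically exact coverage.

A standard testing argument shows that neither the rate nor the order of the sample size can be improved.

**Proposition 1.** *Let $n\ge2$. For every estimator of $(\Sigma^{-1})_{11}$ based on $m$ i.i.d. real Gaussian samples, there is a $\Sigma$ with $\|\Sigma-I\|\le1/2$ at which the error is at least $c\min\{1,\sqrt{m+n}/m\}$ with probability at least $1/4$. In particular, the rate $m^{-1/2}$ requires $n=O(m)$.*

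*Proof.* See Appendix D. ∎

### B. Examples

**Example 1 (Unknown Toeplitz correlation).** Let $\xi_s$ be i.i.d. and centered with covariance $\Sigma$, and suppose that $x_s=\Sigma^{-1/2}\xi_s/K_0$ is scaled as in Definition 1. For $0<\omega<1$, put
$$y_t=\sqrt{1-\omega^2}\sum_{h\ge0}\omega^h\xi_{t-h}.$$
The correlation in time is the Toeplitz matrix $(\omega^{|s-t|})$ considered in [1]. Condition (2) holds with $K=K_0\sqrt{1-\omega^2}/(1-\omega)^2$. The same weights serve every $\omega$, so this parameter never has to be estimated.

**Example 2 (Precision matrix and Capon's spectrum).** Let $\Omega=\Sigma^{-1}$ and $n\ge2$. The functional $(S^{-1})_{ij}$ is analytic with $\rho=1/2$ and $M=2\sqrt{\Omega_{ii}\Omega_{jj}}$. If $m\ge CK^4(n+\log^2m)$, a union bound in (12) gives
$$\max_{i,j}\frac{|(\hat\Sigma_0^{-1})_{ij}-\Omega_{ij}|}{\sqrt{\Omega_{ii}\Omega_{jj}}}\le CK^2\sqrt{\frac{\log n}m}$$
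with probability at least $1-1/n$. Thus one matrix inversion estimates every entry, with no sparsity assumption.

For a steering vector $a$, Capon's functional $f(S)=1/(a^HS^{-1}a)$ is analytic with $\rho=1/4$ and $M=\frac32f(\Sigma)$. It is estimated with relative error $O(K^2/\sqrt m)$.

**Example 3 (MUSIC).** Let $\|\Sigma\|=1$, and suppose that a gap $\gamma$ separates the leading eigenvalues from the others. Surround the leading eigenvalues by a contour of length at most $C$ that stays at distance at least $\gamma/2$ from the spectrum. Let $\Pi(S)$ be the corresponding Riesz projector. For a unit vector $a$, the functional $a^H(I-\Pi(S))a$ is analytic with $\rho=\gamma/4$ and $M=C/\gamma$. Theorems 3 and 4 apply even if the noise is colored in both space and time.

## V. Conclusion and Future Work

A non-Hermitian pattern can do what no Hermitian pattern can: it cancels the bias of all polynomial functionals up to the largest possible degree. Applied blockwise, it gives parametric rates and confidence intervals for analytic functionals from $O(n)$ samples with unknown correlation.

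Our constants are not optimized, and the largest ratio $n/m$ for which the method works remains to be determined. It would also be useful to treat heavy-tailed innovations and processes with long memory.

## Appendix A. Proof of Theorem 1

We need three lemmas.

**Lemma 1.** *If $G$ is an edge sum, $q\ge1$ and $n+q\le m$, then $\|G\|_{L^q}\le C\sqrt{(n+q)/m}$.*

*Proof.* For unit vectors $\phi,\psi$, the variable $\xi_a=\operatorname{Re}\phi^HZ_a\psi$ is centered and sub-exponential. Thus $\mathbb Ee^{\lambda\xi_a}\le e^{C\lambda^2}$ for $|\lambda|\le c$. Fact 2 and Fatou's lemma give
$$\mathbb E\exp\Big(\lambda\sum_ac_a\xi_a\Big)\le e^{C\lambda^2m}.$$
Take $\lambda=c\sqrt{(n+q)/m}$. By Fact 1, $\mathbb E\exp(\lambda m\|G\|/2)\le e^{C(n+q)}$. The claim follows, because a nonnegative variable $\xi$ with $\mathbb Ee^\xi\le e^\alpha$ satisfies $\|\xi\|_{L^q}\le\alpha+q$. ∎

For a finite list of edges, with repetitions allowed, let $\nu_v$ be the degree of the vertex $v$ in the multigraph they form. Loops count twice, and products over $v$ run over the vertices of that multigraph. The next lemma gains a factor $n$ over the trivial bound.

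**Lemma 2.** *Let $T$ be a symmetric real $j$-linear form with $\|T\|\le1$. For any edges $a_1,\ldots,a_j$ and any $q\ge1$,*
$$\|T(Z_{a_1},\ldots,Z_{a_j})\|_{L^q}\le\frac{C^j}{j!}\,q\,(n+jq)^{j-1}\prod_v\nu_v^{\nu_v/2}.$$

*Proof.* Write $Z_i,U_i,V_i,u_i,v_i$ for the data of $a_i$. Put
$$\tau_i=(\nu_{u_i}\nu_{v_i})^{-1/2},\qquad \xi=j!\,T(\tau_1Z_1,\ldots,\tau_jZ_j).$$
Since $\prod_i\tau_i^{-1}=\prod_v\nu_v^{\nu_v/2}$, it suffices to show that $\|\xi\|_{L^q}\le C^jq(n+jq)^{j-1}$.

Take $N$ independent copies of the innovations, marked by a superscript $l$, and let
$$\Gamma=\max_{\eta_{li}=\pm1}\Big\|\sum_{l=1}^N\sum_{i=1}^j\eta_{li}\tau_iZ_i^l\Big\|.$$
We claim that, deterministically,
$$\sum_{l=1}^N|\xi^l|\le\Gamma^j. \tag{14}$$
Choose the rows $(\eta_{l1},\ldots,\eta_{lj})$ independently, each uniform subject to $\prod_i\eta_{li}=\operatorname{sign}\xi^l$, with $\operatorname{sign}0=1$. Put $W_i=\sum_l\eta_{li}\tau_iZ_i^l$. A product over a nonempty proper subset of a row has mean zero, so
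$$\sum_l|\xi^l|=\mathbb E_\eta\,j!\,T(W_1,\ldots,W_j).$$
For independent uniform signs $\epsilon_i$ and $W_\epsilon=\sum_i\epsilon_iW_i$, polarization gives
$$j!\,T(W_1,\ldots,W_j)=\mathbb E_\epsilon\big[\epsilon_1\cdots\epsilon_j\,T(W_\epsilon,\ldots,W_\epsilon)\big].$$
As $\|W_\epsilon\|\le\Gamma$, this proves (14).

Next we bound $\Gamma$. For unit vectors $\phi,\psi$,
$$2\sum_{l,i}\tau_i|\phi^HZ_i^l\psi|\le2Nj+\sum_{l,i}\Big(\frac{|\phi^HU_ix^l_{u_i}|^2}{\nu_{u_i}}+\frac{|\psi^HV_ix^l_{v_i}|^2}{\nu_{v_i}}\Big).$$
The terms containing a given vector $x_v^l$ form an average of $\nu_v$ squared marginals. By convexity, this average has exponential moment at most $2$. There are at most $2Nj$ such vectors, and they are independent. Fact 1 therefore gives $\mathbb Ee^\Gamma\le e^{C(n+Nj)}$.

Given $t>0$, choose $N=\lceil n/(j+t)\rceil$, so that $n\le N(j+t)\le n+j+t$. With $R=C'N(j+t)$, Markov's inequality gives $\mathbb P(\Gamma>R)\le e^{-Nt}$. By (14) and independence of the copies,
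$$\mathbb P\big(|\xi|>R^j/N\big)^N\le\mathbb P(\Gamma>R)\le e^{-Nt}.$$
Hence
$$\mathbb P\big(|\xi|>C^j(j+t)(n+j+t)^{j-1}\big)\le e^{-t}\qquad(t>0).$$
Thus $|\xi|$ is stochastically dominated by $C^j(j+\zeta)(n+j+\zeta)^{j-1}$, where $\zeta$ is standard exponential. Hölder's inequality and $\|\zeta\|_{L^{jq}}\le jq$ finish the proof. ∎

**Lemma 3.** *Fix an edge $a_0$ of an edge sum. Let $\mathcal C_j$ be the set of sequences $(a_1,\ldots,a_j)$ for which $a_0,\ldots,a_j$ form a connected multigraph, and let $\nu_v$ be its degrees. Then*
$$\frac1{j!}\sum_{\mathcal C_j}\ \prod_{i=1}^jc_{a_i}\prod_v\nu_v^{\nu_v/2}\le C^{j+1}.$$

*Proof.* For each sequence, choose among $a_1,\ldots,a_j$ a spanning forest rooted at the endpoints of $a_0$. Direct its edges away from the roots. Direct each remaining $a_i$, $i\ge1$, away from an endpoint of largest degree. Let $o_v$ be the resulting out-degree of $v$.

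The product $\prod_v\nu_v^{\nu_v/2}$ has one factor $\sqrt{\nu_u\nu_v}$ for each edge $(u,v)$. This factor is at most $\nu_{\rm tail}\nu_{\rm head}$ for a forest edge, and at most $\nu_{\rm tail}$ for any other directed edge. For $a_0$ it is at most the product of the degrees of the roots. Every non-root vertex is the head of exactly one forest edge, so
$$\prod_v\nu_v^{\nu_v/2}\le\prod_v\nu_v^{o_v+1}\le\prod_ve^{2\nu_v}o_v!=e^{4(j+1)}\prod_vo_v!\,.$$

The number $\prod_vo_v!$ counts the ways to order the outgoing edges at every vertex, with repeated edges distinguished by their indices. Given such orderings, run a breadth-first search from the roots and list the outgoing edges of each vertex when it is processed. Every vertex is reached, so all $j$ edges are listed. Record three things:

- the permutation in which the indices $1,\ldots,j$ appear;
- the out-degrees in order of processing, padded with zeros to length $j+2$;
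- the list of edges.

This record determines the sequence and the orderings. There are $j!$ permutations and at most $\binom{2j+1}{j}\le4^j$ out-degree vectors. Once the out-degree vector is fixed, the tail of each listed edge is determined by the earlier edges. Summing the weights from the last listed edge to the first thus gives at most one. Consequently
$$\sum_{\mathcal C_j}\prod_ic_{a_i}\prod_vo_v!\le4^jj!,$$
which proves the lemma. ∎

We now prove Theorem 1. The bound on $\|G\|_{L^{dq}}$ is Lemma 1. Put $\varepsilon=\sqrt{(n+dq)/m}$, so that $\varepsilon\le r/C_0\le1$.

**1) One edge.** Let $T$ be a symmetric $p$-linear form with $\|T\|\le1$ and $1\le p\le d$. Expand $T(Z_{a_0},G,\ldots,G)$ over sequences of edges, and group the terms by the connected component of $a_0$. This gives
$$\sum_{j=0}^{p-1}\binom{p-1}{j}\frac1{m^j}\sum_{\mathbf a\in\mathcal C_j}\Big(\prod_{i=1}^jc_{a_i}\Big)\,T(Z_{a_0},\ldots,Z_{a_j},G_{\mathbf a},\ldots,G_{\mathbf a}),$$
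where $G_{\mathbf a}$ omits every edge that touches a vertex of $a_0,\ldots,a_j$.

The matrix $G_{\mathbf a}$ is independent of $(Z_{a_0},\ldots,Z_{a_j})$. Apply Lemma 2 conditionally on $G_{\mathbf a}$, and then Lemma 1. The last factor in the display has $L^q$ norm at most
$$\frac{C^{j+1}}{(j+1)!}\,q\,(m\varepsilon^2)^j\,(C\varepsilon)^{p-1-j}\prod_v\nu_v^{\nu_v/2}.$$
Summing with Lemma 3 and using $\varepsilon\le1$, we obtain
$$\|T(Z_{a_0},G,\ldots,G)\|_{L^q}\le C^pq\,\varepsilon^{p-1}. \tag{15}$$

**2) Deleting edges.** Let $\mathcal D$ be the set of deleted edges. For $0\le\theta\le1$, the matrix $G_\theta=G'+\theta(G-G')$ is an edge sum, and
$$\frac{d}{d\theta}Q(G_\theta)=\sum_{p=1}^d\frac pm\sum_{a\in\mathcal D}c_aT_p(Z_a,G_\theta,\ldots,G_\theta).$$
By (15), its $L^q$ norm is at most $(qw'/m)\sum_ppC^p\varepsilon^{p-1}\|T_p\|$. If $C_0$ is large enough, then $pC^p\varepsilon^{p-1}\le Cr^{p-1}$. Integration over $\theta$ proves (6).

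**3) Concentration.** Reveal the innovations one at a time, in any enumeration of $\mathbb Z$. Let $G^{(s)}$ omit the edges at $s$, and let $w_s$ be their total weight. Since $Q(G^{(s)})$ does not involve $x_s$, the martingale difference of $Q(G)$ at $s$ has $L^q$ norm at most
$$2\|Q(G)-Q(G^{(s)})\|_{L^q}\le C\,\frac{qw_s}{m}\,\frac{[Q]_r}{r}.$$
We have $\sum_sw_s^2\le\sum_sw_s\le2w(G)$. Inequality (3) now gives (7). ∎

## Appendix B. Proof of Theorem 3

Replacing $\Lambda_h$ by $\Sigma^{-1/2}\Lambda_h$ and $f$ by $f(\Sigma^{1/2}\,\cdot\,\Sigma^{1/2})$, we may assume $\Sigma=I$.

**1) Representation.** Put $\beta_g=kb_g/4$, so that $|\beta_g|\le1$. For each $t\in I_g$ and each pair $h,h'$ with $\Lambda_h,\Lambda_{h'}\ne0$, introduce an edge $a$ with endpoints $(t-h,t-h')$ and
$$c_a=\frac{\|\Lambda_h\|\|\Lambda_{h'}\|}{4K^2},\qquad U_a=\frac{\beta_{g+\sigma}\Lambda_h}{\|\Lambda_h\|},\qquad V_a=\frac{\Lambda_{h'}}{\|\Lambda_{h'}\|}.$$
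By (2), the weight at each vertex is at most $1/2$ and the total weight is at most $m/4$. Since $\sum_gb_g=1$, the resulting edge sum $G_\sigma$ satisfies
$$\hat\Sigma_\sigma=I+16K^2G_\sigma .$$

**2) Independent blocks.** Let $G_\sigma^\circ$ keep only the edges for which $t$, $t-h$ and $t-h'$ lie in the same block. For given $h,h'$, this removes at most $|h|+|h'|$ values of $t$ from each block. By (2), the deleted weight is at most $k$.

Let $Q$ have degree at most $d$, and assume (5). Then (6) gives
$$\|Q(G_\sigma)-Q(G_\sigma^\circ)\|_{L^q}\le C\,\frac{qk}{m}\,\frac{[Q]_r}{r}. \tag{16}$$
Moreover,
$$G_\sigma^\circ=\sum_{g=1}^k\beta_{g+\sigma}F_g,$$
where $F_g$ is an edge sum of weight at most $m/k$ that depends only on $(x_s)_{s\in I_g}$. The $F_g$ are i.i.d. and centered. By (9), $\mathbb EP(G_\sigma^\circ)=P(0)$ for every holomorphic polynomial $P$ of degree at most $k$.

**3) Moment bound.** Define
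$$S_g^\sigma=\sum_{i<g}\beta_{i+\sigma}F_i,\qquad\Phi_g^\sigma(W)=\mathbb EQ\Big(W+\sum_{i>g}\beta_{i+\sigma}F_i\Big).$$
When the blocks are revealed in order, the martingale differences of $Q(G_\sigma^\circ)$ are
$$\Delta_g^\sigma=\Phi_g^\sigma(S_g^\sigma+\beta_{g+\sigma}F_g)-\mathbb E_{g-1}\Phi_g^\sigma(S_g^\sigma+\beta_{g+\sigma}F_g).$$

The binomial formula gives $[Q(W_0+\cdot)]_t\le[Q]_{t+\|W_0\|}$ for $t>0$. Every edge sum $G$ has $\|G\|_{L^{dq}}\le r$, so Minkowski's inequality gives
$$\big\|[Q]_{t+\|G\|}\big\|_{L^q}\le[Q]_{t+r}.$$
In particular, $[\Phi_g^\sigma]_t\le[Q]_{t+r}$. Applying (7) conditionally on the earlier blocks yields
$$\big(\mathbb E_{g-1}|\Delta_g^\sigma|^{q'}\big)^{1/q'}\le\frac{C(q')^{3/2}}{r\sqrt{mk}}\,[Q]_{2r+\|S_g^\sigma\|},\qquad 2\le q'\le q. \tag{17}$$
The last factor has $L^q$ norm at most $[Q]_{3r}$. Use (17) with $q'=2$ and $q'=q$ in the two terms of (4). We get
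$$\|Q(G_\sigma^\circ)-\mathbb EQ(G_\sigma^\circ)\|_{L^q}\le C\sqrt{\frac qm}\,\big(1+q^2k^{1/q-1/2}\big)\frac{[Q]_{3r}}r .$$

Suppose that $2\le q\le2k^{1/4}$. Then $q^2k^{1/q-1/2}\le C$, as one sees in the three cases $q\le4$, $4\le q\le\log k$ and $q\ge\log k$. Also $qk/m\le C\sqrt{q/m}$. Combining this with step 2, we obtain
$$\|Q(G_\sigma)\|_{L^q}\le C\sqrt{\frac qm}\,\frac{[Q]_{3r}}r \tag{18}$$
whenever $d\le k$ and $Q$ is the real part of a holomorphic polynomial of degree at most $d$ that vanishes at zero.

**4) Taylor series.** For $\|W\|<1/(16\kappa)$, expand $f$ into homogeneous polynomials:
$$f(I+16K^2W)=f(I)+\sum_{p\ge1}P_p(W).$$
Cauchy's estimate gives $|P_p(W)|\le M(16\kappa\|W\|)^p$. Polarization costs a factor $p^p/p!\le e^p$, so the symmetric form of $P_p$ has norm at most $M(44\kappa)^p$.

Set $d=\lceil\log_2m\rceil$, $q=2\delta$ and $r_p=C_0\sqrt{(n+pq)/m}$. Then $q\le2k^{1/4}$. If the constant in (11) is large enough, we also have $d\le k$ and $r_d\le1/(264\kappa)$. Apply (18) to the real and imaginary parts of $P_p$, with degree $p$ and radius $r_p$:
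$$\|P_p(G_\sigma)\|_{L^q}\le CM\kappa\sqrt{\frac qm}\,(132\kappa r_p)^{p-1},\qquad 1\le p\le d.$$
Since $132\kappa r_p\le1/2$ and $r_p\le\sqrt p\,r_1$, summation gives
$$\Big\|\sum_{p=1}^dP_p(G_\sigma)\Big\|_{L^q}\le CM\kappa\sqrt{\frac qm},\qquad\Big\|\sum_{p=2}^dP_p(G_\sigma)\Big\|_{L^q}\le CM\kappa^2\frac{\sqrt{q(n+q)}}m. \tag{19}$$
The same bounds hold after averaging over $\sigma$.

**5) Tail bound.** Since $\|G_\sigma\|_{L^{dq}}\le1/(264\kappa)$ and $k\le2^d$,
$$\mathbb P\Big(\max_\sigma\|G_\sigma\|>\frac1{32\kappa}\Big)\le k\,8^{-dq}\le4^{-dq}. \tag{20}$$
Outside this event all $k$ Taylor series converge, and in each of them the terms with $p>d$ contribute at most $M2^{-d}\le M/m$. Also
$$\frac1k\sum_\sigma P_1(G_\sigma)=f'(I)[\widetilde\Sigma-I].$$
Markov's inequality applied to (19) now gives each assertion of the theorem, with failure probability at most $2e^{-q}\le e^{-\delta}$. ∎

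## Appendix C. Proof of Theorem 4

Keep the notation of Appendix B. In this appendix, $O(\cdot)$ may depend on $K,\rho,M$. Put
$$Q=\operatorname{Re}\sum_{p=1}^dP_p,\qquad r=\frac1{264\kappa},$$
so that $[Q]_{3r}\le M$. For large $m$, condition (5) holds both with degree $d$ and $q=4$, and with degree $2d$ and $q=2$.

**1) Reduction to a martingale.** Define $s_m=\sqrt m\,\|k^{-1}\sum_\sigma Q(G_\sigma)\|_{L^2}$. By (19), these numbers are bounded and satisfy the stated comparison with $s_m^{\rm lin}$. Let
$$\Xi_m=\frac{\sqrt m}{k}\sum_\sigma Q(G_\sigma^\circ)=\sum_{g=1}^k\bar\Delta_g,\qquad\bar\Delta_g=\frac{\sqrt m}k\sum_\sigma\Delta_g^\sigma .$$
The second equality uses $\mathbb EQ(G_\sigma^\circ)=0$. Since $k/\sqrt m\to0$, inequalities (16) and (20) give
$$\sqrt m\operatorname{Re}(\hat f-f(\Sigma))=\Xi_m+o_P(1),\qquad\mathbb E\Xi_m^2=s_m^2+o(1).$$
By (17), $\sum_g\mathbb E\bar\Delta_g^4=O(1/k)$.

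**2) Conditional variance.** We show that the conditional variance concentrates by applying Theorem 1 to it. Fix $g,\sigma,\sigma'$. For a $2n\times2n$ matrix with diagonal blocks $W,W'$, define
$$\Psi=\operatorname{Cov}\big(\Phi_g^\sigma(W+\beta_{g+\sigma}F_g),\ \Phi_g^{\sigma'}(W'+\beta_{g+\sigma'}F_g)\big).$$
This is a real polynomial of degree at most $2d$, and
$$\mathbb E_{g-1}\Delta_g^\sigma\Delta_g^{\sigma'}=\Psi\big(\operatorname{diag}(S_g^\sigma,S_g^{\sigma'})\big). \tag{21}$$

To bound $[\Psi]_r$, let $T_p$ be the forms of $\Phi_g^\sigma$. Write $\Phi_g^\sigma(W+F)=\sum_iL_i(W,\ldots,W;F)$, where
$$L_i(W_1,\ldots,W_i;F)=\sum_{p\ge i}\binom piT_p(W_1,\ldots,W_i,F,\ldots,F).$$
For $W_1,\ldots,W_i$ of norm at most one, this is a polynomial in $F$ with
$$[L_i]_r\le\lambda_i:=\sum_{p\ge i}\binom pi\|T_p\|r^{p-i},\qquad\sum_i\lambda_ir^i=[\Phi_g^\sigma]_{2r}\le M .$$
By (7), its value at $F=\beta_{g+\sigma}F_g$ has standard deviation at most $C\lambda_i/(r\sqrt{mk})$.

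Define $L'_{i'}$ and $\lambda'_{i'}$ in the same way for $\sigma'$. By the Cauchy–Schwarz inequality, $\operatorname{Cov}(L_i,L'_{i'})$ is an $(i+i')$-linear form of norm at most $C\lambda_i\lambda'_{i'}/(r^2mk)$. Symmetrization does not increase this norm. Hence
$$[\Psi]_r\le\frac{CM^2}{r^2mk}.$$

The block diagonal matrix in (21) is an edge sum with $n'=2n$, because each block has weight at most $1/2$ at every vertex and at most $m/4$ in total. By (7), the variable (21) has standard deviation $O(m^{-3/2}k^{-1})$. Sum over $g$, average over $\sigma,\sigma'$, and multiply by $m$. This gives
$$\Big\|\sum_g\mathbb E_{g-1}\bar\Delta_g^2-\mathbb E\Xi_m^2\Big\|_{L^2}=O(m^{-1/2}).$$

**3) Normal limit.** Fact 4 now applies along every subsequence on which $s_m$ converges. Since $s_m$ is bounded, the Lévy distance tends to zero along the whole sequence. ∎

## Appendix D. Proof of Proposition 1

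For a symmetric matrix $D$ with $\|D\|\le1/2$, let $L_D$ be the density of $N(0,I+D)^{\otimes m}$ with respect to $N(0,I)^{\otimes m}$. Gaussian integration under the latter law gives
$$\mathbb EL_DL_{D'}=\det(I-DD')^{-m/2}.$$
We compare $\Sigma=I$ with two alternatives.

First take $D=\eta e_1e_1^T$ with $\eta=c/\sqrt m$. Then $\mathbb EL_D^2\le2$, and $(\Sigma^{-1})_{11}$ changes by at least $\eta/2$.

Next take $D_v=\eta(e_1v^T+ve_1^T)$ with $\eta^2=c\min\{1,\sqrt n/m\}$. Here $v_1=0$, and the other coordinates of $v$ are independent uniform signs divided by $\sqrt{n-1}$. For every $v$, the functional equals $1/(1-\eta^2)$, so it changes by at least $\eta^2$. If $v'$ is an independent copy of $v$ and $c$ is small, then
$$\mathbb E(\mathbb E_vL_{D_v})^2=\mathbb E_{v,v'}(1-\eta^2v^Tv')^{-m}\le\mathbb E_{v,v'}e^{2m\eta^2|v^Tv'|}\le2 .$$

In both cases the total variation distance from the null law is at most $1/2$. Every estimator therefore errs by at least half the change in the functional, with probability at least $1/4$, at some covariance matrix in the comparison. Taking the larger of the two changes proves the proposition. ∎
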